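\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{How Much Capacity Does a Large but Finite Battery Cost over a Noisy Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver powered by the signal it decodes must be sent codewords that never empty its battery. We find the exact first-order rate loss caused by a battery of large size $E$. For a discrete memoryless channel whose average energy constraint is active and non-degenerate, the loss is $(\kappa+o(1))/E^2$, where $\kappa\in(0,\infty)$ is the value of a Gaussian variational problem. For binary inputs, $\kappa$ is the variance of the symbol energy times $K(\rho)$, where $\rho$ is the maximal correlation of input and output, and $K$ is the same function for all channels. This function also gives the loss for the Gaussian channel with a leaky-bucket power constraint, and for the binary symmetric channel with bounded running digital sum. We have no closed form for $K$, but prove that $K(\rho)\to\pi^2/2$ as $\rho\to1$, and that $0.09006<K(\rho)/\rho^4<0.09030$ for small $\rho$. Where the capacity-energy function is locally affine, the loss is exponentially small. On noisy binary-input channels with an active energy constraint, subblock, sliding window and run-length limited codes lose $\Theta(E^{-1})$, $\Theta(E^{-2/3})$ and $\Theta(1)$.
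\end{abstract}

\section{Introduction}
A receiver with no power source of its own can run on the energy of the signal that it decodes. Suppose that symbol $x$ delivers $b(x)$ units of energy, that the receiver spends $B$ units per symbol, and that any surplus is kept in a buffer of size $E$. The codewords must be distinguishable through the noise, and none may empty the buffer. If only the average energy matters, the best rate is the capacity-energy function $C(B)$ of Varshney~\cite{V08}. This paper determines, to first order, how much of $C(B)$ is lost when $E$ is large but finite.

Much of the work on this model concerns particular code families. Run-length limited (RLL) codes were studied in~\cite{FSE}. Tandon, Motani and Varshney~\cite{TMV18} compared them with sliding window constrained (SWC) and subblock energy constrained (SEC) codes, and showed that the last two have larger noiseless outage-constrained capacity. An intermediate family appears in~\cite{SSW}, and efficient encoders in~\cite{NCI}. For a noisy discrete memoryless channel (DMC), the subblock codes of~\cite{TMV16} lose $O(\log E/E)$. The output of one constant-composition block has been compared with a product law in~\cite{TP,HNW}, and our formula for SEC codes is an instance of the effect studied there.

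The same constraint arises at a transmitter that harvests energy at a constant rate. For the Gaussian channel, Jog and Anantharam~\cite{JA} gave capacity bounds and showed that the loss vanishes as $E\to\infty$. Random arrivals are treated in~\cite{SNO}.

Inverse-square laws are known when channel noise plays no part in the tradeoff. Chien's formula~\cite{Chien} for sequences with bounded running digital sum gives a noiseless loss of about $\pi^2/(2E^2)$, and a similar law relates power and delay in~\cite{BG}. With noise, even a Markov input leads to the entropy rate of a hidden Markov process. The available results are mostly bounds~\cite{Th}, or expansions at low noise for a fixed constraint~\cite{HM,LH}.

Here the noise is fixed and the buffer grows. Our main result, specialized to on-off keying with an active energy constraint, is that the capacity in nats equals
\[
C(B)-\frac{B(1-B)K(\rho)+o(1)}{E^2},
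\]
where $\rho^2=-B(1-B)C''(B)$ and the function $K$ does not depend on the channel. Thus the curvature of the capacity-energy function fixes the price of the battery. As far as we know, the existence of such a limit has not been shown before for any noisy channel.

The contributions are the following.
\begin{itemize}
\item We define a Gaussian variational problem and bound its value. The bounds on $K$ meet at low noise and differ by less than $0.3\%$ at high noise (Sec.~\ref{sec:model}).
\item We show how to pass between this problem and outage-free channel inputs, in both directions (Sec.~\ref{sec:avoid}).
\item We prove the inverse-square law, with its constant, at regular operating points (Sec.~\ref{sec:main}). The loss is exponentially small where $C$ is locally affine. For every DMC these two cases cover almost all $(b,B)$ (Sec.~\ref{sec:affine}).
\item We rank RLL, SWC and SEC codes on noisy binary-input channels with an active energy constraint (Sec.~\ref{sec:compare}). We also give an example in which the input of maximum entropy loses over seven times as much as the best input (Sec.~\ref{sec:num}).
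\end{itemize}
Replacing a long block by a Gaussian limit is Le Cam's idea~\cite{LeCam}, and the coordinates we use are those of maximal correlation theory~\cite{Wit}. One step relies on an inequality of Fathi, Indrei and Ledoux~\cite{FIL}.

\section{The Channel and Its Gaussian Limit}\label{sec:model}
Logarithms are natural and $h$ is the binary entropy function. The standard Gaussian measure in any dimension is $\gamma$, and $Z$ denotes an independent vector with this law.

\subsection{Outage-free sequences}
Let $W$ be a DMC with rows $W_x$, and let $\min b<B<\max b$. As in~\cite{TMV16,TMV18}, the energy is a function of the transmitted symbol. The buffer level obeys
\[
e_1=E,\qquad e_{i+1}=\min\{e_i+b(x_i)-B,\,E\}.
\]
A sequence is \emph{outage-free} if every $e_i\ge0$. The \emph{overflow} $o_i=e_i+b(x_i)-B-e_{i+1}$ is nonnegative, and
\begin{equation}\label{eq:balance}
\sum_{i=j}^k (b(x_i)-B)=e_{k+1}-e_j+\sum_{i=j}^k o_i .
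\end{equation}

\begin{definition}
The \emph{outage-constrained capacity} is
\[
\mathcal O^E(B)=\lim_{n\to\infty}\frac1n\sup I(X^n;Y^n),
\]
where $X^n$ ranges over random outage-free sequences. With $C(B)=\max\{I(X;Y):\Ex b(X)\ge B\}$, the \emph{loss} is $\Delta(E)=C(B)-\mathcal O^E(B)$.
\end{definition}
The limit exists and is the operational capacity, because a bounded number of symbols refills the buffer between blocks. The proof of~\cite[Thm.~2.1]{JA} applies unchanged.

\subsection{Regular operating points}
Let $P$ attain $C(B)$, with output law $Q$. The Kuhn--Tucker conditions give $\lambda\ge0$ and a function $s\ge0$, vanishing on the support of $P$, such that
\begin{equation}\label{eq:kkt}
D(W_x\|Q)=C(B)-\lambda(b(x)-B)-s(x).
\end{equation}
If $\lambda>0$ then $\Ex_Pb=B$. The standard identity $I(X^n;Y^n)=\Ex\sum_iD(W_{X_i}\|Q)-D(P_{Y^n}\|Q^n)$ now reads
\begin{multline}\label{eq:loss}
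nC(B)-I(X^n;Y^n)=\lambda\,\Ex\sum_i(b(X_i)-B)\\
+\Ex\sum_i s(X_i)+D(P_{Y^n}\|Q^n).
\end{multline}

\begin{definition}
The point $B$ is \emph{regular} if $P$ and $\lambda$ can be chosen so that (i) $\lambda>0$; (ii) $s>0$ off the support of $P$; and (iii) on the support, the rows $W_x$ are linearly independent and $b$ is not constant.
\end{definition}

At a regular point, let the support have $d+1$ letters. The singular value decomposition of conditional expectation gives $\mathbb R^d$-valued functions $\phi(X)$ and $\psi(Y)$, each with mean zero and identity covariance when $X\sim P$, such that
\begin{equation}\label{eq:svd}
\Ex[\psi(Y)|X]=R\phi(X),\quad \Ex[\phi(X)|Y]=R\psi(Y).
\end{equation}
Here $R$ is diagonal, with entries in $(0,1]$ by (iii). Its largest entry $\rho_{\max}$ is the maximal correlation. On the support we have $b-B=\langle v,\phi\rangle$ for some $v\ne0$, and $|v|^2=\operatorname{Var}_Pb$. Off the support we put $\phi=0$.

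We also treat the \emph{Gaussian channel} $Y=X+Z$ with $b(x)=-x^2$ and $B=-\Gamma<0$. A sequence is then outage-free when every $k$ consecutive symbols have total power at most $E+k\Gamma$, which is the constraint of~\cite{JA}. Equations \eqref{eq:kkt}--\eqref{eq:svd} hold with $P=N(0,\Gamma)$, $\lambda=1/(2+2\Gamma)$, $s=0$, $d=1$, and
\begin{gather*}
\phi(x)=\frac{1-x^2/\Gamma}{\sqrt2},\qquad \psi(y)=\frac{1-y^2/(1+\Gamma)}{\sqrt2},\\
R=\Gamma/(1+\Gamma),\qquad v=\sqrt2\,\Gamma .
\end{gather*}

\subsection{The Gaussian problem}
For $u=(u_1,\dots,u_m)\in(\mathbb R^d)^m$, let
\[
\osc(u)=\max_{0\le j<k\le m}\Big|\sum_{i=j+1}^k\langle v,u_i\rangle\Big|.
\]
Put $\Sigma=(I-R^2)^{1/2}$, and let matrices act on each of the $m$ components. For a random vector $U$, or its law, define
\[
G_R(U)=D\big(\operatorname{law}(RU+\Sigma Z)\,\|\,\gamma\big).
\]

\begin{definition}
For $a>0$ and $m\ge1$, let
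\begin{align}
\Phi_m(a)&=\inf\{G_R(U):\osc(U)\le a\text{ a.s.}\},\nonumber\\
\kappa(R,v)&=\sup_{a,m}\ a^2\,\Phi_m(a)/m.\label{eq:kappa}
\end{align}
For $d=1$ and $0<\rho\le1$, put $K(\rho)=\kappa(\rho,1)$.
\end{definition}
In words, we seek a walk confined to an interval whose increments, seen through Gaussian noise, are as close as possible to white noise. Rescaling $a$ shows that $\kappa(\rho,v)=v^2K(\rho)$ when $d=1$. In that case we write $\sigma=\sqrt{1-\rho^2}$.

\subsection{Properties of the Gaussian problem}
The next two results are proved in the appendices. Together they show that $0<\kappa<\infty$.

\begin{proposition}\label{prop:kappa}
With $\tau=|v|/|R^{-1}v|$, we have
\[
|v|^2K(\tau)\le\kappa(R,v)\le\frac{\pi^2}{2}|v|^2\rho_{\max}^4 .
\]
\end{proposition}

\begin{theorem}\label{thm:K}
For $0<\rho\le1$, we have
\begin{equation}\label{eq:Kbounds}
\frac{8\rho^4}{9\pi^2}\le\frac{2(\arcsin\rho-\rho\sigma)^2}{\pi^2\rho^2}\le K(\rho)\le\frac{\pi^2\rho^4}{2}.
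\end{equation}
Moreover, $K(\rho)\to K(1)=\pi^2/2$ as $\rho\to1$, and
\begin{equation}\label{eq:Ksmall}
\limsup_{\rho\to0}\frac{K(\rho)}{\rho^4}\le\frac38\log2-\frac{11\pi^2}{640}.
\end{equation}
\end{theorem}
The constant in \eqref{eq:Ksmall} is $0.090296\ldots$, while $8/(9\pi^2)=0.090063\ldots$.

\section{Avoiding Energy Outage under Noise}\label{sec:avoid}
In this section the channel is either a DMC at a regular point or the Gaussian channel. A \emph{frame} consists of $m$ blocks of length $L$. For block $j$, let
\[
S_j=\frac1{\sqrt L}\sum_{i\in\text{block }j}\phi(X_i),\qquad
V_j=\frac1{\sqrt L}\sum_{i\in\text{block }j}\psi(Y_i),
\]
and write $S=(S_j)_{j\le m}$ and $V=(V_j)_{j\le m}$.

\subsection{From channel inputs to Gaussian inputs}
\begin{lemma}\label{lem:compact}
Fix $m$. Along a sequence $L\to\infty$, consider random frames for which $\Ex\sum_is(X_i)$ and $D(P_Y\|Q^{mL})$ are bounded. For the Gaussian channel, assume also that $S$ is tight and $\max_iX_i^2=O(\sqrt L)$. Then, along a subsequence, $S$ converges in law to some $U$ with
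\[
G_R(U)\le\liminf D(P_Y\|Q^{mL}).
\]
\end{lemma}
\begin{IEEEproof}
Pass to a subsequence attaining the lower limit, and consider a DMC first. Under $Q^{mL}$, the vector $V$ converges in law to $\gamma$. Since
\[
P_Y(A)\log\frac1{Q^{mL}(A)}\le D(P_Y\|Q^{mL})+\log2
\]
for every event $A$, the vector $V$ is also tight under $P_Y$.

By (ii), the expected number of letters off the support is bounded. Hence $\Ex[V|X]-RS\to0$ in probability. The vector $V-\Ex[V|X]$ has bounded variance and $R$ is invertible, so $S$ is tight. The constant function and the coordinates of $\phi$ span all functions on the support. Therefore the type of each block tends to $P$ in probability, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}(V_j|X)\to\Ex_P\operatorname{Cov}(\psi(Y)|X)=I-R^2 .
\end{equation}
Given $X$, the summands of $V$ are independent and bounded. By the central limit theorem, the conditional law of $V-RS$ tends in probability to that of $\Sigma Z$.

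For the Gaussian channel, tightness of $S$ makes the average power in each block tend to $\Gamma$. The variance of $\psi(Y)$ given $X=x$ is affine in $x^2$, so \eqref{eq:cov} holds again. The Lyapunov sum is of order $L^{-3/2}\sum_i(1+|X_i|^3)$, which tends to zero in probability. Thus the same conclusion holds.

In both cases $(S,V)$ converges in law to $(U,RU+\Sigma Z)$ along a subsequence. Now apply data processing to $Y\mapsto V$, and use the joint lower semicontinuity of divergence under weak convergence.
\end{IEEEproof}

\subsection{From Gaussian inputs to channel inputs}
\begin{lemma}\label{lem:smooth}
For all $a$, $m$ and $\eta>0$, there is a Lipschitz probability density $f$ with respect to $\gamma$, with compact support in $\{\osc\le a+1\}$, such that $G_R(f\gamma)\le\Phi_m(a)+\eta$.
\end{lemma}
\begin{IEEEproof}
Take $U$ within $\eta/2$ of the infimum, and let $U_t=tU+\sqrt{1-t^2}\,Z'$ with $0<t<1$ and $Z'$ a further independent standard Gaussian vector. This operation preserves $\gamma$ and commutes with the channel $u\mapsto Ru+\Sigma Z$. Hence $G_R(U_t)\le G_R(U)$.

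The vector $U_t$ has a smooth density, and $\Pr\{\osc(U_t)<a+1\}\to1$ as $t\to1$. So we can choose $t$ and a smooth function $0\le\chi\le1$, compactly supported in $\{\osc<a+1\}$, with $p=\Ex\chi(U_t)$ as close to $1$ as we wish. Let $f\gamma$ be the law of $U_t$ reweighted by $\chi/p$.

Any mixture $\mu=p\mu_1+(1-p)\mu_2$ satisfies $pD(\mu_1\|\gamma)\le D(\mu\|\gamma)+h(p)$. Applied to the output laws, this gives $G_R(f\gamma)\le(G_R(U)+h(p))/p$.
\end{IEEEproof}

The density $f$ will control the buffer at the ends of blocks. To control it inside a block, let $A_k=\sum_{i\le k}(b(x_i)-B)$, and call the block \emph{$r$-straight} if
\[
|A_k-(k/L)A_L|\le r\sqrt L\quad\text{for }0\le k\le L.
\]
Under $P^L$, apply Donsker's theorem to the pairs $(\phi(X_i),\psi(Y_i))$. A Brownian bridge is independent of the endpoint of its Brownian motion. So straightness is asymptotically independent of $(S_j,V_j)$, and its probability tends to a number $q(r)>0$. The reflection principle gives
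\begin{equation}\label{eq:q}
q(r)\ge1-2e^{-2r^2/|v|^2}.
\end{equation}

\begin{lemma}\label{lem:lift}
Let $f$ be as in Lemma~\ref{lem:smooth}, and let $\mathcal A$ be the event that all $m$ blocks are $r$-straight. Let $\mu_L$ have density proportional to $f(S)1_{\mathcal A}$ with respect to $P^{mL}$. Then its output law $\mu_LW$ satisfies
\[
\limsup_{L\to\infty}D(\mu_LW\|Q^{mL})\le G_R(f\gamma)-m\log q(r).
\]
\end{lemma}
\begin{IEEEproof}
Expectations in this proof refer to the input $P^{mL}$. The normalizing constant $c_L=\Ex[f(S)1_{\mathcal A}]$ tends to $q(r)^m$. The pair $(S,V)$ tends to a jointly Gaussian pair with marginals $\gamma$ and cross-covariance $R$. Given that its second member is $y$, its first has the law of $Ry+\Sigma Z$. Hence the bounded continuous function $g(y)=\Ex f(Ry+\Sigma Z)$ satisfies $G_R(f\gamma)=\int g\log g\,d\gamma$.

Let $g_L(Y)=\Ex[f(S)|Y]$. Given $Y$, the vector $S_j-RV_j$ is a normalized sum of the independent centered vectors $\phi(X_i)-R\psi(Y_i)$. By the law of large numbers, its conditional covariance tends to $I-R^2$. Its Lindeberg sums tend to zero in mean, because the summands are identically distributed and square integrable before conditioning. Since $f$ is bounded and Lipschitz, $g_L(Y)-g(V)\to0$ in probability.

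The density of $\mu_LW$ with respect to $Q^{mL}$ is $\Ex[f(S)1_{\mathcal A}|Y]/c_L\le g_L(Y)/c_L$. For any $\epsilon>0$, the divergence is therefore at most
\[
-\log c_L+c_L^{-1}\,\Ex\big[f(S)1_{\mathcal A}\log(g_L(Y)+\epsilon)\big].
\]
The integrand is bounded, and $\mathcal A$ is asymptotically independent of $(S,V)$. So this expression tends to $-m\log q(r)+\int g\log(g+\epsilon)\,d\gamma$. Let $\epsilon\to0$.
\end{IEEEproof}

We join frames by \emph{steering blocks}. A steering block with aim $t$ has law $P^L$ conditioned on being $r$-straight and on $|A_L/\sqrt L-t|\le1$. Suppose that $|t|\le M$. Then $[t-1,t+1]$ contains one of finitely many fixed unit intervals. So, for all large $L$, the conditioning event has probability at least $e^{-c}$, where $c=c(M,r)$ does not depend on $t$ or $L$. A steering block thus has divergence at most $c$ from $P^L$.

\section{Outage-Constrained Capacity}
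\subsection{The inverse-square law}\label{sec:main}
\begin{theorem}\label{thm:main}
For a DMC at a regular point, and for the Gaussian channel,
\[
\lim_{E\to\infty}E^2\big(C(B)-\mathcal O^E(B)\big)=\kappa(R,v).
\]
\end{theorem}
\begin{IEEEproof}
We start with the converse. Suppose that $E^2\Delta(E)\to\ell<\infty$ along a sequence. Fix $a$ and $m$, and put $L=\lceil E^2/a^2\rceil$. By \eqref{eq:balance}, $\sum_i(b(X_i)-B)\ge\sum_io_i-E$. So \eqref{eq:loss} gives, for a large multiple $n$ of $mL$, an outage-free input with
\[
\lambda\,\Ex\sum_io_i+\Ex\sum_is(X_i)+D(P_{Y^n}\|Q^n)\le n(\Delta+E^{-3}).
\]
Divergence from a product law is at least the sum of the divergences of the frames. Hence some frame satisfies
\begin{multline}\label{eq:frame}
\lambda\,\Ex\sum_io_i+\Ex\sum_is(X_i)+D(P_Y\|Q^{mL})\\
\le m\ell/a^2+o(1).
\end{multline}
All three terms are nonnegative. By (i) and (ii), the total overflow $O$ in this frame and its number $N$ of letters off the support have bounded means. By \eqref{eq:balance},
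\[
\osc(S)\le\big(E+O+O(N)\big)/\sqrt L,
\]
and the right side tends to $a$ in probability. For the Gaussian channel this makes $S$ tight, and we also have $X_i^2\le E+\Gamma$.

Lemma~\ref{lem:compact} now gives a limit $U$ with $\osc(U)\le a$ almost surely and $G_R(U)\le m\ell/a^2$. Thus $\ell\ge a^2\Phi_m(a)/m$ for all $a$ and $m$, which means $\ell\ge\kappa$.

For achievability, fix $a,r,m,\eta$ and put
\[
L=\big\lfloor E^2/(a+2r+3)^2\big\rfloor .
\]
Measure the buffer level in units of $\sqrt L$. A preamble of fixed length brings it into the interval $[r,r+a+3]$. Draw $k$ independent frames from the law $\mu_L$ of Lemma~\ref{lem:lift}. Give each frame the starting target
\[
r+1-\min_{0\le j\le m}\sum_{i\le j}\langle v,S_i\rangle\ \in\ [r+1,\,r+a+2].
\]
Before each frame, insert a steering block whose aim is this target minus the current level.

Each frame then starts within $1$ of its target and has $\osc(S)\le a+1$. By induction, the level at every block boundary lies in $[r,r+a+3]$, and every aim has modulus at most $a+2$. Straightness keeps all other levels in $[0,a+2r+3]$. So there is neither outage nor overflow.

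After the preamble, all letters lie in the support of $P$. The first two terms on the right of \eqref{eq:loss} therefore stay bounded as $k\to\infty$. For the third, let superscripts $F$ and $S$ denote the frames and the steering blocks. We have the Markov chain $Y^F-X^F-X^S-Y^S$. The chain rule, convexity and data processing give
\begin{align*}
&D(P_{Y^FY^S}\|Q^{k(m+1)L})\\
&\quad\le kD(\mu_LW\|Q^{mL})+\Ex D(P_{X^S|X^F}\|P^{kL})\\
&\quad\le kD(\mu_LW\|Q^{mL})+k\,c(a+2,r).
\end{align*}
Let $k\to\infty$, then $E\to\infty$, then $\eta\to0$. Lemmas~\ref{lem:smooth} and~\ref{lem:lift} show that $\limsup E^2\Delta(E)$ is at most
\begin{equation}\label{eq:upper}
(a+2r+3)^2\left[\frac{\Phi_m(a)+c(a+2,r)}{m}-\log q(r)\right].
\end{equation}
Use $\Phi_m(a)/m\le\kappa/a^2$ and let $m\to\infty$. Finally take $r=\sqrt a$ and let $a\to\infty$. By \eqref{eq:q}, the resulting bound tends to $\kappa$.
\end{IEEEproof}

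For \emph{on-off keying}, the inputs are $0$ and $1$, and $b(x)=x$. Assume $W_0\ne W_1$, and let $B^*$ be the probability of a one under the unconstrained capacity-achieving input.

\begin{corollary}\label{cor:ook}
For on-off keying with $B^*<B<1$,
\[
\mathcal O^E(B)=C(B)-\frac{B(1-B)K(\rho)+o(1)}{E^2},
\]
where $\rho^2=-B(1-B)C''(B)$.
\end{corollary}
\begin{IEEEproof}
Mutual information is strictly concave in $P(1)$. Hence $P(1)=B$, $\lambda=-C'(B)>0$, and $B$ is regular, with $d=1$ and $v^2=B(1-B)$. Bayes' rule gives
\[
\rho^2=\frac{\operatorname{Var}\Ex[X|Y]}{B(1-B)}=B(1-B)\sum_y\frac{(W_1(y)-W_0(y))^2}{Q(y)},
\]
and the sum equals $-C''(B)$.
\end{IEEEproof}

The Gaussian case of Theorem~\ref{thm:main} reads as follows.
\begin{corollary}
If every $k$ consecutive inputs must have total power at most $E+k\Gamma$, the channel $Y=X+Z$ has capacity
\[
\frac12\log(1+\Gamma)-\frac{2\Gamma^2K\big(\Gamma/(1+\Gamma)\big)+o(1)}{E^2}.
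\]
\end{corollary}

\begin{corollary}\label{cor:rds}
Consider the binary symmetric channel with inputs $\pm1$ and crossover probability $p<1/2$. If the running sum of the inputs must stay in an interval of length $E$, the capacity is
\[
\log2-h(p)-\big(K(1-2p)+o(1)\big)/E^2 .
\]
\end{corollary}
\begin{IEEEproof}
Take $b(x)=x$ and $B=0$, so that $v=1$, $\rho=1-2p$ and $\lambda=0$. The proof of Theorem~\ref{thm:main} used $\lambda>0$ only to bound the overflow, which is now zero. Its construction has no overflow.
\end{IEEEproof}

\subsection{The remaining operating points}\label{sec:affine}
The following result is proved in Appendix~\ref{app:affine}.
\begin{theorem}\label{thm:affine}
Let $W$ be any DMC.
\begin{enumerate}
\item If $C$ is affine near $B$, then $\Delta(E)=O(e^{-\theta E})$ for some $\theta>0$.
\item For Lebesgue-almost every $(b,B)$ with $\min b<B<\max b$, either $B$ is regular or $C$ is affine near $B$.
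\end{enumerate}
\end{theorem}
The first part includes on-off keying with $B<B^*$. It also includes segments of negative slope, on which the energy constraint is active.

\subsection{Comparing code families}\label{sec:compare}
A $(T,w)$-SWC sequence has at least $w$ ones in every window of length $T$. An $(L,w)$-SEC sequence has at least $w$ ones in each of its disjoint blocks of length $L$. By~\cite[Thms.~2--4]{TMV18}, these families avoid outage exactly when
\begin{align*}
\text{SWC:}&\quad w\ge TB,\quad (T-w)B\le E,\\
\text{SEC:}&\quad w\ge LB,\quad 2(L-w)B\le E,
\end{align*}
and RLL sequences do so when $E\ge B$ and zeros are separated by at least $B/(1-B)$ ones. For each family, let its loss be $C(B)$ minus the supremum of its capacity over the channel $W$, taken over these parameters.

\begin{theorem}\label{thm:rank}
In the setting of Corollary~\ref{cor:ook}, suppose that $\rho<1$. As $E\to\infty$, we have $\Delta_{RLL}=\Theta(1)$, $\Delta_{SWC}=\Theta(E^{-2/3})$, and
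\[
E\,\Delta_{SEC}\to B(1-B)\big(-\log(1-\rho^2)-\rho^2\big).
\]
\end{theorem}
\begin{IEEEproof}
We use \eqref{eq:loss} with $s=0$. Any one admissible constraint has an asymptotic fraction of ones at least $B$, and forbids the all-zero word in disjoint blocks of some fixed length. The channel on such a block is injective on input laws. By compactness, each block contributes a divergence bounded away from zero. So each fixed constraint has positive loss. This settles RLL codes, whose best parameter does not depend on $E$.

\emph{SEC converse.} Consider parameters with loss $O(1/E)$. Then $L\to\infty$. The loss is at least $\lambda(w/L-B)$, so $w/L\to B$ and $E/L\ge2B(1-B)-o(1)$. In particular, the loss per block is bounded. The block weight minus $LB$ is thus nonnegative with bounded mean, and $S\to0$ in probability. By Lemma~\ref{lem:compact} with $m=1$, the loss per block is at least $G_\rho(0)-o(1)$, where $G_\rho(0)=-\log\sigma-\rho^2/2$. This gives the lower bound.

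\emph{SEC achievability.} For $\eta>0$, the integers $L$ with $\lceil LB\rceil-LB\le\eta$ have bounded gaps. Take the largest one not exceeding $E/(2B(1-B))$, and use the uniform law on words of weight $w=\lceil LB\rceil$. Its output density is
\[
\Pr\{\text{weight}=w\,|\,Y\}/\Pr\{\text{weight}=w\},
\]
with both probabilities computed under $P^L$. This ratio is $O(\sqrt L)$ for every $Y$.

A sum of independent Bernoulli variables with variance $\varsigma^2$ has point probabilities within $O(\varsigma^{-2})$ of the matching normal density, with an absolute constant~\cite{Pit}. Under our input, the posterior variance of the weight divided by $L$ tends to $B(1-B)\sigma^2$. It exceeds half this value except with exponentially small probability. Off that event the ratio is bounded, and it differs from $\sigma^{-1}e^{-\rho^2V^2/(2\sigma^2)}$ by a term tending to zero in probability. Since $V$ tends in law to $N(0,\sigma^2)$, Fatou's lemma bounds the divergence by $G_\rho(0)+o(1)$. The remaining loss per block is at most $\lambda\eta$. Let $\eta\to0$.

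\emph{SWC converse.} Stationary inputs approach the capacity of the constraint. Suppose that some have loss $\delta=o(E^{-2/3})$ along a sequence. As above, $T\to\infty$, $w/T\to B$ and $T=O(E)$. Put $L=\lfloor T^{2/3}\rfloor$.

The weight of a window minus $TB$ is nonnegative, with mean at most $T\delta/\lambda=o(\sqrt L)$. The weights of the blocks $[1,L]$ and $[T+1,T+L]$ differ by the difference of two window weights. Hence $S_1-S_2\to0$ in probability for these two blocks. Each interval of length $2T$ contains $\lfloor T/L\rfloor$ disjoint translates of the pair, so its output divergence is at most $4L\delta\to0$. Lemma~\ref{lem:compact} gives $U_1=U_2$ with $G_\rho(U)=0$. But then the difference of the two outputs has variance both $2\sigma^2$ and $2$, a contradiction.

\emph{SWC achievability.} Take $T=\lfloor E/(B(1-B))\rfloor$, $w=\lceil TB\rceil$ and $L=\lfloor T^{2/3}\rfloor$. Send only steering blocks, with $r=1$, aiming the running sum $\sum_i(X_i-B)$ at $4j$ at the end of block $j$. At every time $i$, this sum is within $2\sqrt L$ of $4i/L$. Over any window it therefore gains at least $4T/L-4\sqrt L\ge0$, so the constraint holds. The loss is at most $(4\lambda+c(2,1))/L$.
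\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Take on-off keying with $B=0.6$, a value used in~\cite{TMV18}. Without noise, $\kappa=0.24\cdot\pi^2/2\approx1.184$. On the binary symmetric channel with $p=0.1$, we have $\rho^2\approx0.6305$, and \eqref{eq:Kbounds} gives $0.014<\kappa<0.471$. The best SEC code loses about $0.0876/E$ on that channel. So a small loss $\epsilon$ requires a buffer of order $\epsilon^{-1/2}$ with optimal codes, $\epsilon^{-1}$ with SEC codes, and $\epsilon^{-3/2}$ with SWC codes.

Noise also changes which inputs are good. In Corollary~\ref{cor:rds}, let $E$ be an integer. The input of maximum entropy puts stationary mass proportional to $\sin^2(\pi(j+1)/(E+2))$ on level $j\in\{0,\dots,E\}$. The variance of the level is therefore $(\beta+o(1))E^2$, with $\beta=\frac1{12}-\frac1{2\pi^2}$.

Apply the converse in Theorem~\ref{thm:main} to this input, keeping the centered levels at the block boundaries in the weak limit. They have second moment $\beta a^2$. By Lemma~\ref{lem:moment} below, the loss $\delta(E)$ of this input satisfies
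\[
\liminf_{E\to\infty}E^2\delta(E)\ge\frac{2\rho^4}{9\pi^2\beta}>0.68\,\rho^4 .
\]
For small $\rho$ this exceeds $7K(\rho)$. The input behind \eqref{eq:Ksmall} has the opposite shape: it keeps the buffer nearly full or nearly empty, and crosses quickly between the two.

\section{Reflections}
At a regular point, a buffer of size $E$ acts on the time scale $E^2$, and on that scale the channel is described by $R$ and $v$ alone. This is why one function $K$ serves on-off keying, dc-free signaling and the Gaussian channel. It also shows that counting outage-free sequences can be a poor guide to code design when the channel is noisy.

We have not found a closed form for $K$. The finite-dimensional problems bound it from below by \eqref{eq:kappa} and from above by \eqref{eq:upper}, but the explicit bounds \eqref{eq:Kbounds} are far apart at moderate noise. We do not know whether $K(\rho)/\rho^4$ tends to exactly $8/(9\pi^2)$. Efficient encoders attaining $\kappa$, and models in which the harvested energy is random, are left for future work.

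\appendices
\section{Proof of Proposition~\ref{prop:kappa}}
\begin{lemma}\label{lem:contract}
If $\nu$ is $\gamma$ conditioned on a symmetric convex set $A$ of positive measure, then $G_{\rho I}(\nu)\le-\rho^4\log\gamma(A)$.
\end{lemma}
\begin{IEEEproof}
Let $\nu_t$ be the law of $e^{-t}U+\sqrt{1-e^{-2t}}Z$, with $U\sim\nu$. By the Brascamp--Lieb inequality, $\nu$ satisfies the Poincar\'e inequality $\operatorname{Var}g\le\Ex|\nabla g|^2$. By tensorization, so does $\nu_t$. For centered laws satisfying this inequality, \cite[Thm.~1]{FIL} states that the divergence from $\gamma$ is at most one quarter of the Fisher information relative to $\gamma$. De Bruijn's identity then gives $\frac{d}{dt}D(\nu_t\|\gamma)\le-4D(\nu_t\|\gamma)$. Integrate up to $e^{-t}=\rho$, and use $D(\nu\|\gamma)=-\log\gamma(A)$.
\end{IEEEproof}

For the upper bound, rescale so that $|v|=1$. Let $A$ be the set on which $|\sum_{i\le j}\langle v,u_i\rangle|\le a/2$ for all $j\le m$. For a Brownian motion $\xi$, stop the martingale $e^{\pi^2t/(2a^2)}\cos(\pi\xi_t/a)$ when $|\xi_t|=a/2$. This gives $\gamma(A)\ge e^{-\pi^2m/(2a^2)}$. By data processing, $G_R\le G_{\rho_{\max}I}$. Lemma~\ref{lem:contract} therefore yields $\Phi_m(a)\le\rho_{\max}^4\pi^2m/(2a^2)$.

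For the lower bound, project each output onto the unit vector $R^{-1}v/|R^{-1}v|$. The result is $\tau\langle v,U_j\rangle/|v|$ plus independent Gaussian noise of variance $1-\tau^2$. Data processing and rescaling give $\kappa\ge|v|^2K(\tau)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:K}}
Here $d=v=1$. The upper bound in \eqref{eq:Kbounds} is part of Proposition~\ref{prop:kappa}.

\subsection{The lower bound}
Let
\[
J=\arcsin\rho-\rho\sigma=\int_0^\rho\frac{2t^2\,dt}{\sqrt{1-t^2}}\ge\frac{2\rho^3}3 .
\]
\begin{lemma}\label{lem:moment}
Let $\Phi_m^\beta(a)$ be the infimum of $G_\rho(U)$ over vectors $U_j=\xi_j-\xi_{j-1}$ with $\Ex\xi_j^2\le\beta a^2$ for $0\le j\le m$. Then
\[
\sup_{a,m}\ a^2\Phi_m^\beta(a)/m\ge J^2/(2\pi^2\beta\rho^2).
\]
\end{lemma}
\begin{IEEEproof}
The difference map $\mathbb R^{m+1}\to\mathbb R^m$ has singular values $2\sin(\omega_k/2)\le\omega_k$, where $\omega_k=\pi k/(m+1)$ and $1\le k\le m$. Let $y_k\ge\sigma^2$ be the second moments of the output in the basis of left singular vectors. Then
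\[
\sum_k(y_k-\sigma^2)/\omega_k^2\le\rho^2(m+1)\beta a^2 .
\]
Gaussian laws maximize entropy, so $G_\rho(U)\ge\frac12\sum_k(y_k-1-\log y_k)$. Hence, for $\theta>0$,
\[
G_\rho(U)\ge\sum_kF(\omega_k/\theta)-\tfrac12\theta^2\rho^2(m+1)\beta a^2,
\]
where
\[
F(\omega)=\min_{y\ge\sigma^2}\tfrac12\big[y-1-\log y+(y-\sigma^2)/\omega^2\big].
\]
The minimizer is $\max\{\sigma^2,\omega^2/(1+\omega^2)\}$. Thus $F(\omega)=-\log\sigma-\rho^2/2$ for $\omega\le\sigma/\rho$, and $F(\omega)=\frac12\log(1+\omega^{-2})-\sigma^2/(2\omega^2)$ otherwise. Integration gives $\int_0^\infty F=J$.

Put $\theta=t/a^2$ and multiply by $a^2/m$. Letting $m\to\infty$ and then $a\to\infty$ gives the lower bound $tJ/\pi-t^2\rho^2\beta/2$. Maximize over $t$.
\end{IEEEproof}
If $\osc(U)\le a$, its partial sums can be shifted into $[-a/2,a/2]$. Taking $\beta=1/4$ completes \eqref{eq:Kbounds}.

\subsection{Low noise}
At $\rho=1$ we have $\Phi_m(a)=-\log\gamma\{\osc\le a\}$. Take $m=\lfloor ta^2\rfloor$ and let $a\to\infty$. Donsker's theorem gives $K(1)\ge-t^{-1}\log p_t$, where $p_t$ is the probability that Brownian motion has range at most $1$ on $[0,t]$. For any $\eta>0$, such a path stays in one of finitely many intervals of length $1+\eta$. So $p_t=O(e^{-\pi^2t/(2(1+\eta)^2)})$, and $K(1)=\pi^2/2$.

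For fixed $a$ and $m$, the admissible laws form a weakly compact set. Lower semicontinuity of divergence makes $\Phi_m(a)$ lower semicontinuous in $\rho$, and hence also $K$. With the upper bound, this gives $K(\rho)\to\pi^2/2$.

\subsection{High noise}
\emph{Step 1: a fixed $a$ suffices.} The sequence $\Phi_m(a)$ is superadditive, so $\Phi_m(a)/m$ tends to its supremum $\Phi(a)$. Summing groups of $k$ coordinates and dividing by $\sqrt k$ gives $\Phi_{mk}(a\sqrt k)\ge\Phi_m(a)$. Since $\Phi$ is nonincreasing, it follows that $a^2\Phi(a)\to K(\rho)$ as $a\to\infty$.

Given $U$ with $\osc(U)\le a$, replace each $U_j$ by the $k$ numbers $U_j/\sqrt k+N_{j,i}$. Here the $N_j$ are independent standard Gaussian vectors on the zero-sum hyperplane of $\mathbb R^k$, conditioned to have all partial sums in $[-r\sqrt k,r\sqrt k]$. This event has probability at least $q(r)$, because those sums are samples of a scaled Brownian bridge.

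The new vector has oscillation at most $(a+2r)\sqrt k$. Its output splits into independent orthogonal parts. By Lemma~\ref{lem:contract}, its divergence is at most $G_\rho(U)-m\rho^4\log q(r)$. Letting $m\to\infty$ and then $k\to\infty$ gives
\begin{equation}\label{eq:refine}
K(\rho)\le(a+2r)^2\big[\Phi(a)-\rho^4\log q(r)\big].
\end{equation}

\emph{Step 2: reduction to covariances.} Let $U$ be bounded and symmetric, and put $M=\Ex UU^{\mathsf T}-I$. The output density with respect to $\gamma$ is
\[
\sigma^{-m}\,\Ex\,e^{|U|^2/2-|U-\rho y|^2/(2\sigma^2)} .
\]
It equals $1+\frac{\rho^2}2(y^{\mathsf T}My-\operatorname{tr}M)$ up to an error of at most $\rho^4$ times a polynomial in $|y|$, for $\rho\le1/2$. Expanding $x\log x$ at $1$ gives
\[
G_\rho(U)=\tfrac14\rho^4\sum_{i,j}M_{ij}^2+o(\rho^4).
\]

Let $\xi$ be a symmetric stationary process in $[-a/2,a/2]$ whose covariance tends to zero. Let $c_i$ be the covariance of its unit increments at lag $i$. Replace $\xi_0$ and $\xi_m$ by zero, and let $U$ be the resulting $m$ increments. Independent copies of $U$ can be concatenated, so $\Phi(a)\le G_\rho(U)/m$. The first and last rows and columns of $M$ contribute $o(m)$ to $\sum M_{ij}^2$. Letting $\rho\to0$ and then $m\to\infty$, we get
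\begin{equation}\label{eq:cov2}
\limsup_{\rho\to0}\frac{\Phi(a)}{\rho^4}\le\frac14\sum_{i\in\mathbb Z}(c_i-1_{i=0})^2 .
\end{equation}

\emph{Step 3: a random square wave.} Let $p(x)=3(1-x)^2$ on $[0,1]$ and $p(x)=0$ for $x>1$. The density $p_a(x)=p(x/(4a^2))/(4a^2)$ has mean $a^2$. Draw $H$ with density $xp_a(x)/a^2$. Let $\xi$ switch between $\pm a/2$ every $H$ time units, with uniform phase. Its covariance tends to zero by the Riemann--Lebesgue lemma.

Given $H$, the covariance is a triangle wave with second derivative $-(a^2/H)\sum_{j\in\mathbb Z}(-1)^j\delta_{jH}$. With $\Lambda(t)=\max\{1-|t|,0\}$, taking second differences gives
\begin{align*}
c_i&=\int p_a(x)\sum_{j\in\mathbb Z}(-1)^j\Lambda(jx-i)\,dx\\
&=1_{i=0}-\frac1{4a^2}\int_{\mathbb R}\Lambda(t-i)\,g\Big(\frac{|t|}{4a^2}\Big)dt,
\end{align*}
where $g(t)=\sum_{j\ge1}(-1)^{j-1}p(t/j)/j$. The interchange is justified because the alternating sums of the unimodal function $\Lambda$ are uniformly bounded, and because the series for $g$ converges in $L^2(0,\infty)$. Indeed, its terms have norm $O(j^{-1/2})$, and sums of two consecutive terms have norm $O(j^{-3/2})$.

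By Jensen's inequality and $\sum_i\Lambda(t-i)=1$, the right side of \eqref{eq:cov2} is at most $\|g\|^2/(8a^2)$. Take $r=\sqrt a$ in \eqref{eq:refine}, let $\rho\to0$, and then let $a\to\infty$. This gives $\limsup K(\rho)/\rho^4\le\|g\|^2/8$.

\emph{Step 4: the norm.} For $i\le j$, the inner product of $p(t/i)/i$ and $p(t/j)/j$ is $\Psi(i/j)/j$, where
\[
\Psi(z)=\int_0^1p(x)p(zx)\,dx=3-\tfrac32z+\tfrac3{10}z^2 .
\]
Hence
\[
\|g\|^2=\sum_{j\ge1}\frac1j\Big[\Psi(1)+2\sum_{i=1}^{j-1}(-1)^{j-i}\Psi(i/j)\Big].
\]
With $1$, $z$ and $z^2$ in place of $\Psi(z)$, the bracket equals $(-1)^{j-1}$, $1_{j\text{ odd}}/j$ and $1/j$ respectively. Therefore
\[
\|g\|^2=3\log2-\frac32\cdot\frac{\pi^2}8+\frac3{10}\cdot\frac{\pi^2}6=3\log2-\frac{11\pi^2}{80},
\]
which proves \eqref{eq:Ksmall}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:affine}}\label{app:affine}
\emph{Part 1.} The slope of $C$ near $B$ is $-\lambda$. For small $\eta>0$, let $P_\pm$ attain $C(B\pm\eta)$. By \eqref{eq:loss} with $n=1$, both laws have output $Q$ and are supported in $\{s=0\}$. Also $\Ex_{P_+}b\ge B+\eta$, and $\Ex_{P_-}b=B-\eta$ if $\lambda>0$.

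Let $b_0=\max|b-B|$. When $e_i<b_0$, send a letter of maximum energy. Otherwise draw the letter from $P_-$ if $\lambda>0$ and $e_i>E/2$, and from $P_+$ in all other cases. This input is outage-free.

Put $e^*=E/2$ if $\lambda>0$, and $e^*=E$ if $\lambda=0$. The level has bounded steps. At distance more than $b_0$ from $e^*$, its drift toward $e^*$ is bounded below by a positive constant. So for small $\theta>0$, the numbers $z_i=\Ex e^{2\theta|e_i-e^*|}$ satisfy $z_{i+1}\le\alpha z_i+c$, with $\alpha<1$ and $c$ independent of large $E$. The long-run probability of $e_i<b_0$ is thus $O(e^{-\theta E})$. If $\lambda>0$, the same bound holds for the mean overflow.

Given the past inputs, $Y_i$ has law $Q$ and $s(X_i)=0$ unless $e_i<b_0$. The chain rule and convexity give
\[
D(P_{Y^n}\|Q^n)\le\sum_i\Ex D(P_{Y_i|X^{i-1}}\|Q).
\]
Hence each term on the right of \eqref{eq:loss} is $O(e^{-\theta E})$ per symbol as $n\to\infty$.

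\emph{Part 2.} Up to scaling, the rows of $W$ have finitely many linear dependencies $\delta$ of minimal support. Discard the null set of $b$ orthogonal to one of them. If such a $\delta$ is supported in $\{s=0\}$, then summing \eqref{eq:kkt} against it gives
\[
\lambda\sum_x\delta(x)b(x)=\sum_x\delta(x)H(W_x),
\]
where $H(W_x)$ is the entropy of the row. So a failure of (i), or of linear independence, confines $\lambda$ to a finite set. The points $B$ that admit a given multiplier form an interval, possibly a single point, on which $C$ is affine. Discard the endpoints of these finitely many intervals, and the values of $b$. At every remaining $B$, either $C$ is locally affine or (i) and (iii) hold.

Finally, suppose that $\lambda>0$ and $P(x)=s(x)=0$ for some $x$. Then $P$ and $\lambda$ also solve the problem with letter $x$ deleted. Fix the energies of the other letters. For all but countably many $B$, the reduced problem has a unique multiplier, by concavity. Its value and output law are always unique. The equation $s(x)=0$ in \eqref{eq:kkt} then determines $b(x)$. By Fubini's theorem, this failure of (ii) occurs only on a null set. \hfill\IEEEQED

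\begin{thebibliography}{99}
\bibitem{V08} L. R. Varshney, ``Transporting information and energy simultaneously,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{FSE} A. M. Fouladgar, O. Simeone, and E. Erkip, ``Constrained codes for joint energy and information transfer,'' arXiv:1311.1187.
\bibitem{TMV18} A. Tandon, M. Motani, and L. R. Varshney, ``Are RLL codes suitable for simultaneous energy and information transfer?'' arXiv:1807.09040.
\bibitem{SSW} T.-Y. Wu, A. Tandon, L. R. Varshney, and M. Motani, ``Skip-sliding window codes,'' arXiv:1711.09494.
\bibitem{NCI} T. T. Nguyen, K. Cai, and K. A. S. Immink, ``Efficient design of subblock energy-constrained codes and sliding window-constrained codes,'' arXiv:2009.09558.
\bibitem{TMV16} A. Tandon, M. Motani, and L. R. Varshney, ``Subblock-constrained codes for real-time simultaneous energy and information transfer,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
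\bibitem{TP} J. Tang and Y. Polyanskiy, ``Capacity of noisy permutation channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{HNW} Y. Han and J. Niles-Weed, ``Approximate independence of permutation mixtures,'' preprint, 2024.
\bibitem{JA} V. Jog and V. Anantharam, ``A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint,'' arXiv:1504.05182.
\bibitem{SNO} D. Shaviv, P.-M. Nguyen, and A. \"Ozg\"ur, ``Capacity of the energy harvesting channel with a finite battery,'' arXiv:1506.02024.
\bibitem{Chien} T. M. Chien, ``Upper bound on the efficiency of dc-constrained codes,'' \emph{Bell Syst. Tech. J.}, vol.~49, 1970.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Th} A. Thangaraj, ``Dual capacity upper bounds for noisy runlength constrained channels,'' arXiv:1609.00189.
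\bibitem{HM} G. Han and B. Marcus, ``Asymptotics of input-constrained binary symmetric channel capacity,'' arXiv:0803.3360.
\bibitem{LH} Y. Li and G. Han, ``Asymptotics of input-constrained erasure channel capacity,'' arXiv:1605.02175.
\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\bibitem{FIL} M. Fathi, E. Indrei, and M. Ledoux, ``Quantitative logarithmic Sobolev inequalities and stability estimates,'' arXiv:1410.6922.
\bibitem{Pit} J. Pitman, ``Probabilistic bounds on the coefficients of polynomials with only real zeros,'' \emph{J. Combin. Theory Ser. A}, vol.~77, 1997.
\end{thebibliography}
\end{document}
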